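\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A Short Proof of Asymptotic Feasibility for Scaled Bilinear Scenario Programs via Missing Mass
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The scenario approach enforces a chance constraint of level $\varepsilon$ with about $1/\varepsilon$ samples. Choi, Deo, Lagoa and Subramanyam showed that, for bilinear constraints on a compact design set, tightening the sampled constraints by a factor $s$ lets about $\varepsilon^{-s^{-\alpha}}$ samples achieve a violation probability of at most $\varepsilon^{1-o(1)}$. Here the negative log-density of the uncertainty is regularly varying with index $\alpha$. We give a short, self-contained proof that uses neither large deviations nor the classical scenario bound. It consists of a Lipschitz estimate, one convergent integral, Markov's inequality and the Borel--Cantelli lemma, and it gives the conclusion with probability one for all feasible solutions at once. As in those authors' later work, regular variation means locally uniform convergence to a positive limit on the whole support, away from the origin. The original assumption leaves these requirements unstated, and we show that the theorem is false without them.
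\end{abstract}

\section{Introduction}\label{sec:introduction}
Chance constraints let a designer accept a small probability $\varepsilon$ of failure in return for a less conservative controller. They are hard to handle exactly, and a standard remedy is the scenario approach~\cite{calafiore2006,campi2009}, which imposes the constraints only at randomly drawn values of the uncertain parameters. Its sample size grows like $1/\varepsilon$, which is costly when failures must be rare.

Choi, Deo, Lagoa and Subramanyam~\cite{choi2024} proposed dividing the right-hand sides of the sampled constraints by a factor $s\geq1$. They consider bilinear constraints, a compact design set, and a density whose negative logarithm is regularly varying with index $\alpha$. Their main theorem says that on the order of $\varepsilon^{-s^{-\alpha}}$ samples then give a violation probability of at most $\varepsilon^{1-o(1)}$. The proof imports a large deviations principle from~\cite{deo2023} and makes it uniform in the design through the convergence of level sets. It then applies this principle at two scales and links the two by the scenario theorem of~\cite{campi2009}.

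In this letter we prove the theorem without any of these tools. Fix $t$ slightly below $s$. If $z/t$ lies within a small fixed distance of some sample, then no feasible design of the scaled problem fails at $z$. It therefore suffices to bound the probability that a fresh realization, divided by $t$, is far from every sample. This probability does not involve the design, and a single integral controls it. The argument raises the confidence from $1-\beta$ to one. We take regular variation in the sense spelled out in the same authors' later paper~\cite{choi2026}: the convergence is locally uniform and the limit is positive on the whole support, away from the origin. Under a literal reading of the assumption printed in~\cite{choi2024}, which omits these requirements, the theorem has counterexamples.

Scaling was used earlier by Nemirovski and Shapiro~\cite{nemirovski2006}, who sample from an amplified distribution. Scaling laws for optimal values and solutions as $\varepsilon\to0$ are derived in~\cite{blanchet2024,deo2025}. The closest later work is~\cite{choi2026}, which treats asymptotically homogeneous constraints and obtains exact feasibility for small $\varepsilon$. It too starts from logarithmic tail asymptotics and then invokes the classical scenario guarantee; we do not reprove its extensions. Our own ingredients have precedents elsewhere. Margins give guarantees for all feasible solutions in~\cite{luedtke2008,lauer2023}, and Lipschitz continuity in the uncertainty is combined with ball probabilities in~\cite{esfahani2015}. The probability of falling far from a sample is the metric \emph{missing mass} of Berend and Kontorovich~\cite{berend2012}. Maurer~\cite{maurer2022,maurer2023} studies it and observes that it bounds the chance that a Lipschitz function exceeds its sample maximum by a margin. Inverse moments of ball probabilities or densities are used to measure covariate shift in~\cite{pathak2022,zamolodtchikov2024}. What we add is to apply these ideas to a distribution and its copy divided by $t$, for which the inverse moments of all orders below $t^\alpha$ are finite.

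Section~\ref{sec:formulation} sets out the problem and the assumption, and Section~\ref{sec:results} states the theorem. Section~\ref{sec:validation} tests its conclusion and hypotheses on a solvable example. The Appendix contains the complete proof.

\emph{Notation.} We write $\mathbb{R}_+=[0,\infty)$ and let $\|\cdot\|$ be the maximum norm. The relation $a\sim b$ means $a/b\to1$, and $\log0=-\infty$. The symbols $\mathbb{P}_\xi$ and $\mathbb{E}_\xi$ refer to a fresh realization $\xi$ with the samples held fixed, while $\mathbb{P}$ and $\mathbb{E}$ refer to the samples.

\section{Problem Description and Background}\label{sec:formulation}
Let $X\subset\mathbb{R}^n$ be a nonempty compact set of designs, $c$ a cost function, and $\xi$ a random vector in $\mathbb{R}^d$. Given matrices $A^{(1)},\ldots,A^{(m)}\in\mathbb{R}^{n\times d}$, define the constraint function and the violation probability by
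\[
g_x(z)\coloneqq\max_{i=1,\ldots,m}x^\top A^{(i)}z,
\quad
V(x)\coloneqq\mathbb{P}_\xi\big(g_x(\xi)>1\big).
\]
The chance-constrained problem is
\begin{equation}\label{eq:ccp}\tag{$\text{CCP}_\varepsilon$}
\min_{x\in X}\ c(x)\quad\text{s.t.}\quad V(x)\leq\varepsilon.
\end{equation}
Convexity of $X$ and $c$, which is assumed in~\cite{choi2024}, will not be needed. Since $X$ is bounded, there is a constant $L>0$ such that every $g_x$ with $x\in X$ is $L$-Lipschitz.

Recall that $h$ is slowly varying if $h(au)\sim h(u)$ as $u\to\infty$ for each $a>0$. Let $D$ be either $\mathbb{R}^d_+$ or $\mathbb{R}^d$.

\begin{assumption}\label{assumption:rv}
The vector $\xi$ has a density equal to $e^{-Q}$ on $D$, where $Q:D\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:lambda}
\lim_{u\to\infty}\frac{Q(uz)}{q(u)}=\lambda(z),\qquad z\in D.
\end{equation}
Here $\lambda:D\to\mathbb{R}_+$ is continuous, and $q(u)=h(u)u^\alpha$ is eventually increasing and continuous, with $\alpha>0$ and $h$ slowly varying. Moreover,
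\begin{itemize}
\item[(i)] $\xi$ takes its values in $D$;
\item[(ii)] $\lambda(z)>0$ for $z\neq0$;
\item[(iii)] the limit is uniform on compact subsets of $D\setminus\{0\}$.
\end{itemize}
\end{assumption}

The assumption printed in~\cite{choi2024} calls $Q$ multivariate regularly varying and displays~\eqref{eq:lambda} on $\mathbb{R}^d_+$, but does not list (i)--(iii). The proof there uses large deviations bounds on all of $\mathbb{R}^d$ and the growth $\lambda(z)\to\infty$, which is what these conditions supply. All three are explicit in~\cite[Definition~2.2 and Assumption~2.3]{choi2026}, and Section~\ref{sec:validation} shows that none can be dropped.

The normal, elliptical and Gaussian mixture families of~\cite[Table~I]{choi2024} satisfy Assumption~\ref{assumption:rv}. The remaining family in that table, independent Weibull coordinates, can violate (iii) near the faces of the orthant. Our proof covers it too, as noted at the end of the Appendix.

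\subsection{Overview of the Scenario Approach}
The classical method draws independent copies $\xi^{(1)},\ldots,\xi^{(N)}$ of $\xi$ and minimizes $c$ over the designs with $g_x(\xi^{(j)})\leq1$ for all $j$. For a convex problem with a unique optimizer, \cite[Theorem~1]{campi2009} shows that this optimizer is feasible for~\eqref{eq:ccp} with confidence $1-\beta$ once $N$ is at least
\begin{equation}\label{eq:numsample}
\underline{N}(\varepsilon,\beta)\coloneqq
\left\lceil\frac{2}{\varepsilon}\left(\log\frac1\beta+n\right)\right\rceil.
\end{equation}
We do not use that result. From~\eqref{eq:numsample} we need only the inequality $\underline{N}(\varepsilon,\beta)\geq1/\varepsilon$.

\section{Main Result: Scaled Sampled Problem}\label{sec:results}
For $s\geq1$, the scaled sampled problem of~\cite{choi2024} is
\begin{equation}\label{eq:ssp}\tag{$\text{SSP}_{N,s}$}
\begin{aligned}
\min_{x\in X}&\quad c(x)\\
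\text{s.t.}&\quad g_x(\xi^{(j)})\leq1/s,\quad j=1,\ldots,N.
\end{aligned}
\end{equation}
For each $N$ it is built from one batch of $N$ independent copies of $\xi$. Batches of different sizes may depend on each other in any way. For instance, they may be initial segments of one sequence, or they may be drawn afresh.

The following is~\cite[Theorem~1]{choi2024}, with probability one in place of $1-\beta$. It is proved in the Appendix.

\begin{theorem}[Asymptotic feasibility]\label{thm:main}
Let $X$ be compact, let Assumption~\ref{assumption:rv} hold, and fix $s\geq1$ and $\beta\in(0,1)$. With probability one, every family $\{x_\varepsilon\}$ in which $x_\varepsilon$ is feasible for~\eqref{eq:ssp} with some $N\geq\underline{N}(\varepsilon^{s^{-\alpha}},\beta)$ satisfies
\begin{equation}\label{eq:main}
\liminf_{\varepsilon\to0^+}\frac{\log V(x_\varepsilon)}{\log\varepsilon}\geq1.
\end{equation}
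\end{theorem}

As in~\cite{choi2024}, the theorem does not assert that feasible solutions exist. The proof passes through a bound for a single batch. For every $\gamma\in(0,s^\alpha)$ there is a constant $C$ such that, for each $N\geq3$, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:finite}
V(x)\leq C\left(\frac{\log N}{N}\right)^{\gamma}
\end{equation}
for all feasible solutions $x$ of~\eqref{eq:ssp}. The constant depends on $s$, $\gamma$, $L$ and the distribution, and it may be large.

This bound also covers the reading of the theorem in which the confidence refers to each $\varepsilon$ separately. Given $\delta\in(0,1)$, take $\gamma>(1-\delta)s^\alpha$. Since $N\geq\varepsilon^{-s^{-\alpha}}$, it follows that for every sufficiently small $\varepsilon$ we have $V(x_\varepsilon)\leq\varepsilon^{1-\delta}$ with probability at least $1-\beta$.

\section{Analytical Validation}\label{sec:validation}
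This section is not needed for the proof. It shows that the constant $1$ in~\eqref{eq:main} is sharp and that none of (i)--(iii) can be omitted.

Take $n=m=1$, $X=[0,1]$, $c(x)=-x$ and $N=\underline{N}(\varepsilon^{s^{-\alpha}},\beta)$. Put $\eta=A^{(1)}\xi$ and $G(u)=\mathbb{P}_\xi(\eta>u)$, and let $Z_N$ be the largest sampled value of $\eta$. The optimizer of~\eqref{eq:ssp} is $x_\varepsilon=1/\max\{1,sZ_N\}$, so $V(x_\varepsilon)=G(\max\{1,sZ_N\})$.

Suppose that $G$ is continuous and positive, and that $\log G(su)/\log G(u)\to\rho$ as $u\to\infty$. Then $G(Z_N)$ is the minimum of $N$ independent uniform variables, so $Z_N\to\infty$ and $\log G(Z_N)/\log N\to-1$ in probability. As $\log N\sim s^{-\alpha}\log(1/\varepsilon)$, we obtain
\[
\frac{\log V(x_\varepsilon)}{\log\varepsilon}\to\rho\,s^{-\alpha}
\]
in probability, and hence almost surely along a subsequence. The Weibull tail $G(u)=e^{-u^\alpha}$ has $\rho=s^\alpha$, which gives equality in~\eqref{eq:main}.

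If instead $G(u)\sim a/u$ with $a>0$, then $\rho=1$, and~\eqref{eq:main} fails almost surely for each $s>1$. This happens in the three cases below. Each has an everywhere positive density, satisfies~\eqref{eq:lambda} with $q(u)=u^2$, and violates only one of (i)--(iii).

\emph{Without (i).} Let $D=\mathbb{R}_+$ and $\eta=-\xi$. Take a density proportional to $e^{-z^2}$ for $z\geq0$ and to $(1+z^2)^{-1}$ for $z<0$.

\emph{Without (ii).} Let $D=\mathbb{R}$ and let $\eta=\xi$ be Cauchy. Then $\lambda\equiv0$.

\emph{Without (iii).} Let $D=\mathbb{R}^2$ and $\eta=\xi_1$. Let the law of $\xi$ be an equal mixture of the standard normal law and the law of $(Y,Y^2+U)$, where $Y$ is Cauchy and $U$ is independent and uniform on $[0,1]$. The second component lives on the strip $0\leq z_2-z_1^2\leq1$, which meets every ray from the origin in a bounded set. Hence~\eqref{eq:lambda} holds pointwise with $\lambda(z)=z^\top z/2$.

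\begin{thebibliography}{99}

\bibitem{calafiore2006}
G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Automat. Control}, vol.~51, no.~5, pp.~742--753, 2006.

\bibitem{campi2009}
M.~C. Campi, S.~Garatti, and M.~Prandini, ``The scenario approach for systems and control design,'' \emph{Annual Reviews in Control}, vol.~33, no.~2, pp.~149--157, 2009.

\bibitem{choi2024}
J.~Choi, A.~Deo, C.~Lagoa, and A.~Subramanyam, ``Reduced sample complexity in scenario-based control system design via constraint scaling,'' arXiv:2411.07361, 2024.

\bibitem{deo2023}
A.~Deo and K.~Murthy, ``Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers,'' \emph{Operations Research}, 2023; arXiv:2102.07060.

\bibitem{choi2026}
J.~Choi, A.~Deo, C.~Lagoa, and A.~Subramanyam, ``Decision scaling for rare chance-constrained programs,'' arXiv:2603.17344, 2026.

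\bibitem{nemirovski2006}
A.~Nemirovski and A.~Shapiro, ``Scenario approximations of chance constraints,'' in \emph{Probabilistic and Randomized Methods for Design under Uncertainty}. Springer, 2006, pp.~3--47.

\bibitem{blanchet2024}
J.~Blanchet, J.~Jorritsma, and B.~Zwart, ``Optimization under rare events: scaling laws for linear chance-constrained programs,'' arXiv:2407.11825, 2024.

\bibitem{deo2025}
A.~Deo and K.~Murthy, ``The scaling behaviors in achieving high reliability via chance-constrained optimization,'' arXiv:2504.07728, 2025.

\bibitem{luedtke2008}
J.~Luedtke and S.~Ahmed, ``A sample approximation approach for optimization with probabilistic constraints,'' \emph{SIAM J. Optim.}, vol.~19, no.~2, pp.~674--699, 2008.

\bibitem{lauer2023}
F.~Lauer, ``Margin theory for the scenario-based approach to robust optimization in high dimension,'' arXiv:2303.03891, 2023.

\bibitem{esfahani2015}
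P.~Mohajerin Esfahani, T.~Sutter, and J.~Lygeros, ``Performance bounds for the scenario approach and an extension to a class of non-convex programs,'' arXiv:1307.0345, 2013.

\bibitem{berend2012}
D.~Berend and A.~Kontorovich, ``The missing mass problem,'' arXiv:1111.2328, 2011.

\bibitem{maurer2022}
A.~Maurer, ``Concentration of the missing mass in metric spaces,'' arXiv:2206.02012, 2022.

\bibitem{maurer2023}
A.~Maurer, ``Generalization for slowly mixing processes,'' arXiv:2305.00977, 2023.

\bibitem{pathak2022}
R.~Pathak, C.~Ma, and M.~J. Wainwright, ``A new similarity measure for covariate shift with applications to nonparametric regression,'' in \emph{Proc. Int. Conf. Machine Learning}, 2022.

\bibitem{zamolodtchikov2024}
P.~Zamolodtchikov and H.~Hang, ``Transfer learning under covariate shift: Local $k$-nearest neighbours regression with heavy-tailed design,'' arXiv:2401.11554, 2024.

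\end{thebibliography}

\appendix

Assumption~\ref{assumption:rv} enters the proof only through the convergence of the following integral.

\begin{lemma}\label{lem:moment}
Let Assumption~\ref{assumption:rv} hold, let $t,r>0$, and put $p(z)\coloneqq\mathbb{P}_\xi(\|\xi-z/t\|\leq r)$. If $0<\gamma<t^\alpha$, then
\[
M\coloneqq\mathbb{E}_\xi\big[p(\xi)^{-\gamma}\big]
=\int_D p(z)^{-\gamma}e^{-Q(z)}\,dz<\infty.
\]
\end{lemma}

\begin{proof}
For $z\in D$ the cube $z/t+[0,r]^d$ lies in $D$, so
\begin{equation}\label{eq:cube}
p(z)\geq\int_{[0,r]^d}e^{-Q(z/t+b)}\,db>0.
\end{equation}
Also, $p$ is continuous because $\xi$ has a density. Thus $p^{-\gamma}$ is bounded on bounded subsets of $D$, and only large $z$ matter.

Write $z=uw$ with $u=\|z\|$, so that $z/t+b=(u/t)(w+tb/u)$. On the compact set $\{v\in D:\frac12\leq\|v\|\leq2\}$, the limit~\eqref{eq:lambda} is uniform, and $\lambda$ is uniformly continuous and bounded away from zero. Hence, as $u\to\infty$,
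\begin{align*}
Q(z)&\sim q(u)\lambda(w),\\
Q(z/t+b)&\sim q(u/t)\lambda(w)\sim t^{-\alpha}Q(z),
\end{align*}
uniformly in $w$ and in $b\in[0,r]^d$. Choose $\kappa\in(\gamma t^{-\alpha},1)$. For all large $z\in D$ we then have $\gamma Q(z/t+b)\leq\kappa Q(z)$, and~\eqref{eq:cube} gives
\[
p(z)^{-\gamma}e^{-Q(z)}\leq r^{-d\gamma}e^{-(1-\kappa)Q(z)}.
\]
Finally, $q$ is eventually increasing and $q(2u)/q(u)\to2^\alpha$, so $q(u)/u^{\alpha/2}\to\infty$. Therefore $Q(z)\geq\|z\|^{\alpha/2}$ for large $z$, and the integral converges.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Fix $\gamma\in(0,s^\alpha)$. Choose $t\in(\gamma^{1/\alpha},s)$, define $r>0$ by $1/s+Lr=1/t$, and take $p$ and $M$ from Lemma~\ref{lem:moment}.

Given the batch of size $N\geq3$, call a point $z$ \emph{missed} if $\|\xi^{(j)}-z/t\|>r$ for every $j$. A fixed $z$ is missed with probability $(1-p(z))^N$. If $z$ is not missed and $x$ is feasible for~\eqref{eq:ssp}, then for some $j$,
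\[
g_x(z)=t\,g_x(z/t)\leq t\big(g_x(\xi^{(j)})+Lr\big)\leq t(1/s+Lr)=1.
\]
So a feasible design can fail only at missed points. With $\tau=(\gamma+2)(\log N)/N$, every feasible $x$ therefore satisfies
\begin{gather*}
V(x)\leq\mathbb{P}_\xi\big(p(\xi)<\tau\big)+U_N,\\
U_N\coloneqq\mathbb{P}_\xi\big(p(\xi)\geq\tau\text{ and $\xi$ is missed}\big).
\end{gather*}
The first term is at most $M\tau^\gamma$ by Markov's inequality. For the second, exchanging the order of integration gives
\[
\mathbb{E}[U_N]
=\mathbb{E}_\xi\big[(1-p(\xi))^N\mathbf{1}_{\{p(\xi)\geq\tau\}}\big]
\leq e^{-N\tau}=N^{-\gamma-2}.
\]
By Markov's inequality again, $\mathbb{P}(U_N>N^{-\gamma})\leq N^{-2}$. This proves~\eqref{eq:finite} with $C=M(\gamma+2)^\gamma+1$.

Since $\sum N^{-2}<\infty$, the Borel--Cantelli lemma shows that, almost surely, \eqref{eq:finite} holds for all large $N$ and all feasible $x$. The sample size attached to $x_\varepsilon$ satisfies $\log(1/\varepsilon)\leq s^\alpha\log N$, and in particular $N\to\infty$ as $\varepsilon\to0$. On this almost sure event, every family $\{x_\varepsilon\}$ thus obeys
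\[
\frac{\log V(x_\varepsilon)}{\log\varepsilon}
\geq\frac{-\log V(x_\varepsilon)}{s^\alpha\log N}
\geq\frac{\gamma}{s^\alpha}-o(1).
\]
Letting $\gamma$ increase to $s^\alpha$ along a sequence proves~\eqref{eq:main}.\hfill$\blacksquare$

\medskip
\noindent\emph{Independent coordinates.}
Theorem~\ref{thm:main} also holds if the coordinates of $\xi$ are independent and each satisfies Assumption~\ref{assumption:rv} in dimension one with the same $\alpha$. Balls in the maximum norm are cubes, so $p$ factors over the coordinates. Then $M$ is a product of $d$ integrals, each finite by Lemma~\ref{lem:moment}, and the proof of the theorem applies unchanged. This includes independent Weibull coordinates with any common shape parameter.

\end{document}
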